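# Memorizing with Unreliable Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A spaced repetition algorithm learns about a person's memory only through test answers, and these include lucky guesses and careless slips. How reliable must the tests be for an item to be remembered forever at a finite expected cost? In this paper, we answer this question for the model and quadratic loss of Tabibian et al., where each lapse multiplies the forgetting rate by $1+\beta$. Under both exponential and power-law forgetting, the optimal expected lifetime loss is finite if the Chernoff information $C$ of the test exceeds $\log(1+\beta)$, and infinite if it is smaller. More generally, $C/\log(1+\beta)$ is the supremum of the orders of the moments that a schedule can keep finite. A simple online algorithm, RETAIN, achieves any smaller order. When $C<\log(1+\beta)$, the optimal loss up to time $T$ is $\exp((c+o(1))\sqrt{\log T})$, and we determine $c$ for every test with finitely many grades.

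## 1 Introduction

Flashcard software decides when to show an item from the learner's earlier answers. Tabibian et al. [1] turned this decision into a control problem. Reviews arrive with an intensity chosen by the algorithm. A successful recall multiplies the forgetting rate by $1-\alpha$, and a lapse multiplies it by $1+\beta$. The loss is quadratic in the probability of forgetting and in the intensity. Their algorithm, MEMORIZE, computes the forgetting rate from the recorded answers, so it takes each answer to be an exact report of whether the learner remembered.

However, a learner may guess an answer she has forgotten, or mistype one she knows. In the Duolingo data used in [1], recall of a word is inferred from answers to whole sentences. With such errors the forgetting rate is hidden, and the uncertainty about it compounds from one review to the next.

In this paper, we ask how much of this noise spaced repetition can tolerate. Suppose that $k$ consecutive lapses go unnoticed. To obtain a successful recall again, the algorithm needs an intensity of order $(1+\beta)^k$, and it pays a loss of the same order. It pays just as much if it reacts to $k$ lapses that never happened. The best exponential rate at which both mistakes can be made rare is the Chernoff information $C$ of the test. This suggests comparing $C$ with $\log(1+\beta)$.

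That argument considers only two recall histories. In fact there are exponentially many, and their probabilities depend on the schedule. We prove that the comparison nevertheless gives the exact threshold over all adaptive schedules (Theorem 2). The threshold does not depend on $\alpha$, the difficulty of the item, the price of effort or the choice between the two forgetting curves. We then find how fast the optimal loss diverges when the test is too weak (Theorem 3). For $\beta=1$, the value used in the simulations of [1], a test that errs equally in both directions crosses the threshold at an error rate of $(2-\sqrt3)/4\approx6.7\%$.

**Further related work.** Queueing [2], greedy [3], control-based [4] and dynamic programming [5, 6] approaches to scheduling also update the memory state directly from the recorded answer. Guesses and slips are standard in knowledge tracing [7]. Teaching with a hidden learner state has been treated by approximate planning [8] and by Bayesian heuristics [9]. We know of no earlier result on how reliable a test must be for long-term retention.

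The closest mathematical work concerns the stabilization of linear systems with limited information [10, 11]. Sahai and Mitter [10] characterize moment stability by the anytime capacity of a channel. Their erasure example has a condition of the same form as ours for tests with guesses only. In that literature, an encoder sees the state and decides what to send. Here there is no encoder, and every measurement is a review that changes the state.

Our proofs borrow the testing exponents of Chernoff [12] and Hoeffding [13], Gallager's use of fractional powers of probabilities [14], posterior potentials as used in noisy search [15], and changes of measure as used in bandit lower bounds [16].

## 2 Problem Formulation

In this section, we recall the memory model of [1], add unreliable tests to it, and state the problem.

**Modeling human memory.** An item is studied at time $t_0=0$ and reviewed at times $t_1<t_2<\cdots$, with gaps $\tau_j=t_j-t_{j-1}$. For $t\in(t_{j-1},t_j]$, the recall probability is

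$$m(t)=\exp\big(-n_{j-1}\,\psi(t-t_{j-1})\big).\tag{1}$$

Here $\psi(\tau)=\omega\tau$ gives exponential forgetting and $\psi(\tau)=\log(1+\omega\tau)$ gives power-law forgetting, with $\omega>0$. At review $j$, the learner recalls the item ($r_j=1$) with probability $m(t_j)$ and otherwise has a *lapse* ($r_j=0$). The forgetting rate starts from $n_0>0$ and obeys

$$n_j=a^{r_j}\,b^{1-r_j}\,n_{j-1},\qquad a=1-\alpha\in(0,1),\quad b=1+\beta>1.\tag{2}$$

We write $B=\log b$.

**Modeling unreliable tests.** The algorithm does not see $r_j$. It sees a *grade* $y_j$ in a finite set $\mathcal Y$, drawn afresh from $P_1$ if $r_j=1$ and from $P_0$ if $r_j=0$. Every grade is possible under at least one of them. Memory responds to the true recall, so a lucky guess is still a lapse.

Let $\mathcal S$ be the set of grades that are possible under both distributions. The *Chernoff information* of the test is

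$$C=-\log\min_{0\le\theta\le1}\Lambda(\theta),\qquad \Lambda(\theta)=\sum_{y\in\mathcal S}P_0(y)^\theta P_1(y)^{1-\theta}.\tag{3}$$

The perfect test of [1] has $C=\infty$, and $C=0$ exactly when $P_0=P_1$. We call a grade *conclusive* if $P_0(y)=0$. A successful recall gets a conclusive grade with probability $p=1-\Lambda(0)$.

**The lifelong retention problem.** A *schedule* chooses the law of each gap from the model parameters, the earlier gaps and grades, and an independent random seed. This law has a density on $(0,\infty)$ and may have an atom at $\infty$. Its hazard rate is the reviewing intensity $u(t)$. Given $q>0$ and $0<T\le\infty$, let

$$L_T=\int_0^T\Big[\tfrac12(1-m(t))^2+\tfrac q2u(t)^2\Big]dt,\qquad J(T)=\inf_{\text{schedules}}\mathbb E[L_T].\tag{4}$$

We set $L_T=\infty$ if the reviews accumulate at a finite time no later than $T$. Our question is when $J(\infty)$ is finite.

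Eq. 4 is the loss of [1] with no terminal penalty. The optimality statement for MEMORIZE is derived from time-independent cost-to-go functions, which correspond to particular nonzero terminal penalties. We do not use that statement.

## 3 The RETAIN Algorithm

In this section, we construct a schedule for one item and show that it reaches the threshold. We then treat tests below the threshold, and finally multiple items.

**Retaining one item.** After $j$ reviews, the posterior $\pi_j$ of $n_j$ has at most $j+1$ atoms. By Bayes' rule,

$$\pi_j(x)\propto\pi_{j-1}(\tfrac xa)\,e^{-\frac xa\psi(\tau_j)}P_1(y_j)+\pi_{j-1}(\tfrac xb)\big(1-e^{-\frac xb\psi(\tau_j)}\big)P_0(y_j).\tag{5}$$

Suppose we want $\mathbb E[L_\infty^s]<\infty$, where $s>0$ and $sB<C$. Choose $\theta\in(0,1)$ with $b^s\Lambda(\theta)<1$, and define the potential

$$\Phi_j=\sum_x\pi_j(x)^\theta x^s.\tag{6}$$

If reviews are frequent enough that a lapse is unlikely, the grades approximately follow $P_1$. An atom far below the reviewing intensity predicts a success, and its term shrinks by about $a^s$. An atom far above it predicts a lapse, and its term shrinks on average by about $b^s\Lambda(\theta)$. However, an atom close to the intensity splits in two, which can increase $\Phi_j$.

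We make such splits rare by randomizing the scale of the intensity. A *dithered review at base rate $v$* draws $U$ uniformly from $[K,2K]$ and, until the next review, uses the constant intensity $u$ given by

$$\psi(1/u)=e^{-U}\psi(1/v).\tag{7}$$

Under exponential forgetting, this is simply $u=ve^U$. Let $\mathcal G_j$ be generated by the gaps, grades and dithering variables of the first $j$ reviews. The following lemma is proven in Appendix A.

**Lemma 1.** *Let $s>0$ and $\theta\in(0,1)$ satisfy $b^s\Lambda(\theta)<1$. There is $\lambda<1$ such that, for all large enough $K$, a dithered review at any base rate $v\ge\Phi_j^{1/s}$ gives $\mathbb E[\Phi_{j+1}\mid\mathcal G_j]\le\lambda\Phi_j$.*

This leads to Algorithm 1, which takes $O(j)$ operations at review $j$. The term $\Phi^{1/3}$ stops the gaps from growing so fast that the loss from forgetting diverges.

> **Algorithm 1: RETAIN**
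>
> **Input:** the memory model, the test $(P_0,P_1)$, and parameters $s,\theta,K$.
>
> Let $\pi$ be the point mass at $n_0$, and repeat:
> 1. Set $\Phi\leftarrow\sum_x\pi(x)^\theta x^s$ and $v\leftarrow(\Phi+\Phi^{1/3})^{1/s}$.
> 2. Draw $U$ and compute $u$ from Eq. 7.
> 3. Wait an exponential time of rate $u$, review the item and record the grade.
> 4. Update $\pi$ by Eq. 5.

Our main result, proven in Appendix C, is the following.

**Theorem 2.** *Consider either forgetting curve, any test, and $s>0$.*

*(i) If $s\log(1+\beta)<C$, then RETAIN, with $\theta$ and $K$ as in Lemma 1, has $\mathbb E[L_\infty^s]<\infty$ and $m(t)\to1$ almost surely.*

*(ii) If $s\log(1+\beta)>C$, then every schedule has $\mathbb E[L_\infty^s]=\infty$. If $P_1$ is a point mass, the same holds when $s\log(1+\beta)=C$.*

*In particular, $J(\infty)<\infty$ if $C>\log(1+\beta)$, and $J(\infty)=\infty$ if $C<\log(1+\beta)$.*

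Taking $s$ small shows that any informative test allows the item to be learned with probability one, at a loss that is almost surely finite. The quality of the test determines how heavy the tail of that loss must be.

**Tests below the threshold.** For $C<B$, define

$$\Gamma=\inf_{0<\theta\le1}\frac{\log(b\Lambda(\theta))}{\theta},\qquad B_*=\log\frac{b(1-p)}{1-ap}.\tag{8}$$

Both are positive, because $b\Lambda(\theta)\ge e^{B-C}>1$ on $[0,1]$. The number $B-\Gamma$ is Hoeffding's exponent for missing a run of lapses when false alarms must decay with exponent $B$. If no grade is conclusive, then $B_*=B$. The next theorem is proven in Appendix D.

**Theorem 3.** *If $C<\log(1+\beta)$, then for either forgetting curve*

$$\lim_{T\to\infty}\frac{\log J(T)}{\sqrt{\log T}}=\sqrt{\frac{2\,\Gamma B_*}{B}}.$$

The schedule that attains this rate adds a minimum base rate to RETAIN. This minimum starts high, so the learner is heavily overtrained at first, and a run of lapses is unlikely to begin.

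**Retaining multiple items.** For finitely many independent items, with the loss summed as in [1], the optimal expected losses add. Indeed, from the viewpoint of one item, the randomness of all the others is part of the seed. The lifetime loss of a deck therefore has finite optimal expectation if $C_i>\log(1+\beta_i)$ for every item $i$. It has infinite expectation if $C_i<\log(1+\beta_i)$ for some item.

## 4 Examples

### 4.1 One question per review

Suppose that a learner who has forgotten answers correctly with probability $\gamma$, and one who remembers answers wrongly with probability $\varepsilon$.

**Guesses only.** If $\varepsilon=0$, then $\Lambda(\theta)=\gamma^\theta$, and $J(\infty)<\infty$ if and only if $\gamma b<1$. With uniform guessing, a multiple-choice question thus needs more than $1+\beta$ options. For $\beta=1$, three options suffice and two do not. When $\gamma b>1$, the limit in Theorem 3 is $\sqrt{2\log(\gamma b)}$.

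**Slips only.** If $\gamma=0$, then $\Lambda(\theta)=\varepsilon^{1-\theta}$, and the threshold is $\varepsilon b=1$. When $\varepsilon b>1$, we have $\Gamma=B$, and the limit is

$$\sqrt{2\log\frac{\varepsilon b}{1-a(1-\varepsilon)}}.$$

This stays bounded away from zero as $\varepsilon b\downarrow1$. The transition is therefore discontinuous for slips, while it is continuous for guesses.

**Symmetric errors.** If $\gamma=\varepsilon<1/2$, then $e^{-C}=2\sqrt{\varepsilon(1-\varepsilon)}$. For $\beta=1$, the threshold is $\varepsilon=(2-\sqrt3)/4$. Either kind of error alone is tolerable at any rate below $50\%$, but the two together are not tolerable at $7\%$.

### 4.2 Several questions per review

Suppose a review consists of $d$ questions whose answers are independent given $r_j$. Recording all the answers multiplies $C$ by $d$. With $\beta=1$ and $\gamma=\varepsilon=1/4$, we get $J(\infty)<\infty$ exactly when $(\sqrt3/2)^d<1/2$, that is, when $d\ge5$.

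The experiments of [1] count a session as a success only if all its answers are correct. In our example, this summary has

$$\min_\theta\Lambda(\theta)>\sum_y\min\big(P_0(y),P_1(y)\big)=4^{-d}+1-(3/4)^d\ge\tfrac12.$$

So an algorithm that sees only the summary has $J(\infty)=\infty$ for every $d$.

## 5 Conclusions

In this paper, we have shown that the expected cost of lifelong retention in the model of [1] is governed by a comparison between the information in one test and the damage done by one lapse. We have also found the critical moment of the lifetime loss and the growth rate of the optimal loss below the threshold.

Several questions remain. We have settled the boundary case $C=s\log(1+\beta)$ only when $P_1$ is a point mass. RETAIN reaches the threshold, but we do not claim that it minimizes Eq. 4, and its constants are not optimized. Finally, the threshold relies on the fact that the model bounds neither the forgetting rate nor the intensity. It would be useful to measure how visible it is for real learners.

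## A Proof of Lemma 1

Throughout the appendices, constants may depend on the model and on fixed parameters such as $s,\theta,K$, but not on $j$, $T$ or the schedule. Both choices of $\psi$ are concave and increasing, and

$$\min(1,z)\,\psi(\tau)\le\psi(z\tau)\le\omega z\tau\qquad(z,\tau>0).\tag{9}$$

We prove a more general drift bound, which Appendix D also needs. Fix $g\in(a,b)$ and $w_0\ge0$. Let $w_{j+1}=aw_j$ if $y_{j+1}$ is conclusive, and $w_{j+1}=gw_j$ otherwise. Define

$$\chi(z)=\exp\Big(-\frac{\theta\log^2\min(1,z)}{2\log(b/g)}\Big),\qquad \phi_j(x)=x^s\chi(x/w_j),\qquad \Phi_j=\sum_x\pi_j(x)^\theta\phi_j(x).\tag{10}$$

With $w_0=0$ and $\chi(\infty)=1$, this is Eq. 6. Since $\pi_j(x)^\theta\ge\pi_j(x)$, we always have $\Phi_j\ge\mathbb E[\phi_j(n_j)\mid\mathcal G_j]$.

**Lemma 4.** *Let review $j+1$ be dithered at a positive, $\mathcal G_j$-measurable base rate $v\ge w_j$. Put $\bar f=\mathbb P(r_{j+1}=0\mid\mathcal G_j)$ and $\lambda_0=\max(a^s,b^s\Lambda(\theta))$. Then*

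$$\bar f\le\mathbb E\big[\min(1,\omega e^{-K}n_j/v)\mid\mathcal G_j\big],\tag{11}$$

$$\mathbb E[\Phi_{j+1}\mid\mathcal G_j]\le\Big[\lambda_0\Big(1+\frac3{\theta K}\Big)+b^s(\omega e^{-K})^\theta+b^s\bar f^{\,1-\theta}\Big]\Phi_j.\tag{12}$$

*Moreover, $v\le u\le O(v+v^\kappa)$, where $\kappa=e^{-2K}$.*

*Proof.* Condition on $\mathcal G_j$. The next gap is $\tau=\xi/u$, where $\xi$ is a standard exponential variable and $\xi,U,n_j$ are independent. For an atom $x$, put $m_x=e^{-x\psi(\tau)}$ and $z=x\psi(1/u)$. By Eqs. 7 and 9, $z\le\omega e^{-K}x/v$. Jensen's inequality gives $\mathbb E[1-m_x\mid U]\le z$, which proves Eq. 11. Together with Eq. 9, it also gives

$$\mathbb E[(1-m_x)^\theta\mid U]\le z^\theta,\qquad \mathbb E[m_x^\theta\mid U]\le\mathbb E[e^{-\theta z\min(1,\xi)}\mid U]\le\frac1{1+\theta z}+e^{-\theta z}\le\frac2{\theta z}.\tag{13}$$

Both left-hand sides are at most $1$, and $\log z$ is uniform on an interval of length $K$. Hence

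$$\mathbb E\big[m_x^\theta+(1-m_x)^\theta\big]\le1+\frac1K\int_0^\infty\min\Big(z^\theta,\frac2{\theta z}\Big)\frac{dz}z\le1+\frac3{\theta K}.\tag{14}$$

Next, $\chi$ is nondecreasing. The inequality $\ell^2-(\ell-d)_+^2\le2d\ell$, for $\ell,d\ge0$, shows that

$$\chi(bz/g)\le\chi(z)\min(1,z)^{-\theta}\qquad(z>0).\tag{15}$$

So $\phi_{j+1}(ax)\le a^s\phi_j(x)$ after every grade. After every grade with $P_0(y)>0$, we also have $\phi_{j+1}(bx)\le b^s\min(1,x/w_j)^{-\theta}\phi_j(x)$.

Given $(U,\tau)$, the grade has law $P=(1-f)P_1+fP_0$, where $f=\sum_x\pi_j(x)(1-m_x)$ has mean $\bar f$. The normalizing constant in Eq. 5 is $P(y)$. Put $H_r=\sum_yP(y)^{1-\theta}P_r(y)^\theta$. Applying subadditivity of $t\mapsto t^\theta$ to Eq. 5 gives

$$\mathbb E[\Phi_{j+1}\mid U,\tau]\le\sum_x\pi_j(x)^\theta\phi_j(x)\Big[a^sm_x^\theta H_1+b^s\min(1,x/w_j)^{-\theta}(1-m_x)^\theta H_0\Big].$$

By Hölder's inequality, $H_0,H_1\le1$. Since $P^{1-\theta}\le P_1^{1-\theta}+(fP_0)^{1-\theta}$, we also have $H_0\le\Lambda(\theta)+f^{1-\theta}$. There are two cases.

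- If $x<w_j$, the bracket has mean at most $a^s+b^s(\omega e^{-K})^\theta$, by Eq. 13 and $v\ge w_j$.
- If $x\ge w_j$, it has mean at most $\lambda_0(1+3/(\theta K))+b^s\bar f^{\,1-\theta}$, by Eq. 14 and Jensen's inequality.

This proves Eq. 12.

Finally, $u\ge v$ because $\psi$ is increasing. Under exponential forgetting, $u\le e^{2K}v$. Under power-law forgetting, $\omega/u\ge(1+\omega/v)^\kappa-1$, which is at least a constant times $\min(v^{-1},v^{-\kappa})$. ∎

To obtain Lemma 1, take $w_0=0$. Then $\mathbb E[n_j^s\mid\mathcal G_j]\le\Phi_j\le v^s$. Split Eq. 11 according to whether $n_j>e^{K/2}v$. Markov's inequality gives $\bar f\le e^{-sK/2}+\omega e^{-K/2}$. The factor in Eq. 12 is therefore at most a deterministic quantity that tends to $\lambda_0<1$ as $K\to\infty$. ∎

## B Lemmas 5 and 6

Both lower bounds rest on two lemmas about an arbitrary schedule. The first says that a long run of lapses is expensive. The second bounds the probability of such a run from below.

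Construct the process from independent standard exponential variables $\xi_j,\xi_j'$. The gap $\tau_j$ ends when its integrated hazard reaches $\xi_j$, and $r_j=\mathbf 1\{\xi_j'>n_{j-1}\psi(\tau_j)\}$. If a gap is infinite, we let all later gaps be infinite too. The corresponding fictitious reviews are lapses, graded by $P_0$, so all variables are defined for every $j$.

For finite $T$, we may assume that $u=0$ after time $T$, since this does not change $L_T$. By the Cauchy–Schwarz inequality,

$$L_T\ge\frac{q\,\xi_j^2}{2\tau_j}\qquad\text{for every }j.\tag{16}$$

Let $F_{l,k}$ be the event that $r_{l+1}=\dots=r_k=0$.

**Lemma 5.** *There is $c_0>0$ with the following property. If $0\le l<k$, $4k\le T\le\infty$ and $M=a^lb^{k-l}\ge1/c_0$, then*

$$\mathbb P\big(L_T\ge c_0\min(M,a^{2l}T)\big)\ge\tfrac12\,\mathbb P(F_{l,k}).$$

*Proof.* Let $G$ be the event that, for all $i\ge1$,

$$\xi_{k+i}\ge\delta/i^2,\qquad \xi'_{k+i}\le i/\delta,\qquad \xi_{k+1}+\dots+\xi_{k+i}\ge\delta i.$$

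By union bounds and the strong law of large numbers, $\mathbb P(G)\ge1/2$ for a small absolute constant $\delta>0$. Moreover, $G$ is independent of $F_{l,k}$. We work on $G\cap F_{l,k}$.

Suppose that some review after the $k$-th succeeds, and let $k+i$ be the first. By Eq. 9,

$$n_0Mb^{i-1}\psi(1)\min(1,\tau_{k+i})\le i/\delta.$$

When $M$ is large, this forces $\tau_{k+i}<1$, and so $\tau_{k+i}=O(ib^{-i}/M)$. By Eq. 16, $L_T$ is at least a constant times $Mb^i/i^5$, and hence at least a constant times $M$.

Otherwise, $n_j\ge n_0a^l$ for all $j$. Take any finite $T'\in[4k,T]$, and let $N$ be the number of reviews up to time $T'$.

- If $N\le T'/2$, the time since the last study or review exceeds $1$ on a set of measure at least $T'-N-1\ge T'/4$. On that set, $1-m\ge1-e^{-n_0a^l\psi(1)}$, which is at least a constant times $a^l$.
- If $N>T'/2$, then $\int_0^{T'}u\ge\delta(N-k)\ge\delta T'/4$, and so $\int_0^{T'}u^2\ge\delta^2T'/16$.

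In both cases, $L_T$ is at least a constant times $a^{2l}T'$. Let $T'\to T$. ∎

We now define the worst recall history that is consistent with the grades. Put $\bar r_j=1$ if $y_j$ is conclusive and $\bar r_j=0$ otherwise. Let $\bar n_j$ follow Eq. 2 with $\bar r_j$ in place of $r_j$, starting from $n_0$. Set

$$x_j=\bar n_{j-1}\psi(\tau_j),\qquad \rho_j=\begin{cases}e^{-x_j}&\text{if }\bar r_j=1,\\1-e^{-x_j}&\text{if }\bar r_j=0,\end{cases}\qquad W_k=\prod_{j\le k}\rho_j.$$

These quantities depend only on the gaps and grades.

Let $\mathbb Q$ be a law with the same schedule and learner, except that a *successful* review $j$ is graded by a distribution $Q_j\ll P_1$. For $j\le l$, the distribution $Q_j$ may depend on $x_j$. For $j>l$, it is a fixed distribution $Q$ on $\mathcal S$. Define

$$Z_j=\prod_{i\le j:\ r_i=1}\frac{Q_i(y_i)}{P_1(y_i)},\qquad Y_k=\prod_{l<i\le k:\ r_i=1}\frac{Q(y_i)}{P_0(y_i)}.$$

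Since $Z_j$ is the density of $\mathbb Q$ with respect to $\mathbb P$ on the first $j$ reviews,

$$\mathbb E_{\mathbb Q}[X/Z_j]\le\mathbb E[X]\qquad\text{for every nonnegative function }X\text{ of }(\xi_j,\tau_j).\tag{17}$$

**Lemma 6.** *Let $\mu$ be the smallest positive value taken by $P_0$ or $P_1$. Then $\mathbb P(F_{l,k})\ge\mu^l\,\mathbb E_{\mathbb Q}[W_k/Y_k]$.*

*Proof.* Let $\mathbb P^0$ be a third law with the same schedule and learner, in which the grades ignore the recalls. They are uniform on $\mathcal Y$ for $j\le l$ and follow $P_0$ for $j>l$.

Consider the joint law of the seed and the first $k$ gaps and grades under $\mathbb P$, restricted to the event $F_{l,k}\cap\{r_j=\bar r_j\text{ for all }j\le k\}$. Its density with respect to their law under $\mathbb P^0$ is

$$W_k\prod_{j\le l}|\mathcal Y|\,P_{\bar r_j}(y_j).$$

Indeed, the schedule does not see the recalls, so it contributes the same factors to both laws. Thus $\mathbb P(F_{l,k})\ge(\mu|\mathcal Y|)^l\,\mathbb E^0[W_k]$.

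On the first $k$ reviews, recalls included, $d\mathbb Q/d\mathbb P^0\le|\mathcal Y|^lY_k$. Hence $\mathbb E^0[W_k]\ge|\mathcal Y|^{-l}\,\mathbb E_{\mathbb Q}[W_k/Y_k]$. ∎

We will choose $Q$ from the family $P^{(\theta)}=P_0^\theta P_1^{1-\theta}/\Lambda(\theta)$ on $\mathcal S$. With $\zeta=\log\Lambda$, its Kullback–Leibler divergences are

$$D_1(\theta):=D(P^{(\theta)}\|P_1)=\theta\zeta'(\theta)-\zeta(\theta),\qquad D_0(\theta):=D(P^{(\theta)}\|P_0)=-(1-\theta)\zeta'(\theta)-\zeta(\theta).\tag{18}$$

For $Q=P^{(\theta)}$ and $j>l$, the increments of $\log Z_j$ and $\log Y_j$ are bounded under $\mathbb Q$. Their conditional means equal the conditional probability of success times $D_1(\theta)$ and $D_0(\theta)$, respectively. They are therefore at most $D_1(\theta)$ and $D_0(\theta)$, whatever the schedule does.

## C Proof of Theorem 2

**Part (i).** By Lemma 1, $\mathbb E[\Phi_j]\le\lambda^jn_0^s$. Let $\ell_{j+1}$ be the loss incurred in gap $j+1$, whose length is $\xi/u$. Since $(1-m(t))^2\le1-m(t)\le\omega n_j(t-t_j)$,

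$$\ell_{j+1}\le\frac q2\,u\,\xi+\frac{\omega n_j\xi^2}{4u^2}.$$

Now use $v^s=\Phi_j+\Phi_j^{1/3}$, the bound $\mathbb E[n_j^s\mid\mathcal G_j]\le\Phi_j$, and the bounds on $u$ in Lemma 4. They give

$$\mathbb E[\ell_{j+1}^s\mid\mathcal G_j]=O\big(v^s+v^{\kappa s}+\Phi_jv^{-2s}\big)=O\big(\Phi_j+\Phi_j^{\kappa/3}\big).$$

By Jensen's inequality, $\mathbb E[\ell_j^s]$ decays geometrically. So $\sum_j\ell_j$ has a finite $s$-th moment, by subadditivity if $s\le1$ and by Minkowski's inequality if $s>1$.

Almost surely $\Phi_j\to0$, so the intensities tend to zero and $t_j\to\infty$. Hence $L_\infty=\sum_j\ell_j$. Finally, $\mathbb E[(n_j\tau_{j+1})^s]=O(\mathbb E[\Phi_j^{2/3}])$ is summable. Thus $n_j\tau_{j+1}\to0$ almost surely, which gives $m(t)\to1$.

**Part (ii).** Suppose that $sB>C$ and that some schedule has $\mathbb E[L_\infty^s]<\infty$. Lemma 5, with $l=0$, then implies

$$b^{sk}\,\mathbb P(F_{0,k})\to0.\tag{19}$$

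Let $\theta$ minimize $\zeta$ on $[0,1]$. Then $\theta\zeta'(\theta)\le0\le(1-\theta)\zeta'(\theta)$, so Eq. 18 gives $D_0(\theta),D_1(\theta)\le C$. Take $l=0$ and $Q=P^{(\theta)}$. By Azuma's inequality, $\mathbb Q$-almost surely both $Z_j$ and $Y_j$ are at most $e^{(C+o(1))j}$.

By Eqs. 16 and 17, $\mathbb E_{\mathbb Q}[(\xi_j^2/\tau_j)^s/Z_j]$ is bounded in $j$. By the Borel–Cantelli lemma, $\mathbb Q$-almost surely

$$(\xi_j^2/\tau_j)^s\le j^2Z_j\quad\text{and}\quad\xi_j\ge j^{-2}\qquad\text{for all large }j.$$

Hence $\tau_j\ge e^{-(C/s+o(1))j}$.

No grade is conclusive under $\mathbb Q$, so $x_j\ge n_0b^{j-1}\psi(1)\min(1,\tau_j)$. This grows exponentially, because $C/s<B$. Consequently, $W_k$ decreases to a limit $W_\infty$ that is positive $\mathbb Q$-almost surely. Lemma 6 now gives $\mathbb P(F_{0,k})\ge e^{-(C+o(1))k}$, which contradicts Eq. 19.

If $P_1$ is a point mass and $sB=C$, take $Q=P_1$. Then $Z_j=1$, so the same argument gives $W_\infty>0$. Also $Y_k\le e^{Ck}=b^{sk}$. Hence $b^{sk}\,\mathbb P(F_{0,k})\ge\mathbb E[W_\infty]>0$, which again contradicts Eq. 19. ∎

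## D Proof of Theorem 3

Put $g_*=(1-ap)/(1-p)$. Then $1\le g_*\le1/(1-p)<b$, and

$$ap+g_*(1-p)=1,\qquad B_*=\log(b/g_*).$$

### D.1 Lower bound

Fix $c>0$. Suppose that, for arbitrarily large $T$, some schedule has $\mathbb E[L_T]\le e^h$ with $h=c\sqrt{\log T}$. We show that $c^2\ge2\Gamma B_*/B$.

**Choosing the law $\mathbb Q$.** There is $\theta\in(0,1]$ with

$$D_1(\theta)\le B\qquad\text{and}\qquad D_0(\theta)\le B-\Gamma.\tag{20}$$

If $D_1(1)\le B$, take $\theta=1$, for which $B-D_0(1)=B+\zeta(1)\ge\Gamma$. Otherwise, since $D_1(0)=-\zeta(0)\le C<B$, some $\theta\in(0,1)$ has $D_1(\theta)=B$. Eq. 18 gives $\theta D_0+(1-\theta)D_1=-\zeta$, and so $B-D_0(\theta)=(B+\zeta(\theta))/\theta\ge\Gamma$.

Let $Q=P^{(\theta)}$, $k=\lfloor(\log T)/B\rfloor$ and $l=\lceil k^{3/4}\rceil$. Call a review $j\le l$ *early* if $x_j\le1$, and *late* otherwise.

- At an early review, let $Q_j(y)=aP_1(y)$ for conclusive $y$, and $Q_j(y)=g_*P_1(y)$ for all other $y$.
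- At a late review, let $Q_j=P_1(\cdot\mid\mathcal S)$.

Below, "with high probability" means with $\mathbb Q$-probability $1-o(1)$ as $T\to\infty$, uniformly over the schedules considered.

**The gaps cannot be too short.** By Eqs. 16 and 17,

$$\mathbb E_{\mathbb Q}\Big[\frac{\xi_j^2}{\min(1,\tau_j)\,Z_j}\Big]\le2+\frac{2e^h}q.$$

Apply Markov's inequality and a union bound. With high probability, for all $j\le k$, the variable in brackets is at most $k^2e^h$ and $\xi_j\ge k^{-2}$. Put $R_j=\bar n_j/(n_0Z_j)$, so that $R_0=1$. Using Eq. 9 and $Z_j\le Z_{j-1}/\mu$, we obtain, with high probability,

$$x_j\ge n_0\psi(1)\mu k^{-6}e^{-h}R_{j-1}=:e^{-h'}R_{j-1}\qquad\text{for all }j\le k,\tag{21}$$

where $h'=(1+o(1))h$.

**The first $l$ reviews.** Each is of one of three kinds.

1. The grade is conclusive. Then the review is early and successful, $R_j=R_{j-1}$, and $\rho_j\ge1/e$.
2. The review is early and the grade is not conclusive. Then $R_j\ge e^{B_*}R_{j-1}$ and $\rho_j\ge x_j/e$.
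3. The review is late. Then the grade is not conclusive, $R_j\ge b(1-p)R_{j-1}$, and $\rho_j\ge1/e$.

Since $e^{B_*}\ge b(1-p)>1$, the sequence $R_0,\dots,R_l$ is nondecreasing. Number the reviews of the second kind $i=0,1,\dots$. Under Eq. 21, the $i$-th of them has $x_j\ge e^{iB_*-h'}$. Therefore

$$W_l\ge\exp\Big(-l-\sum_{i\ge0}(h'-iB_*)_+\Big)\ge\exp\Big(-l-h'-\frac{h'^2}{2B_*}\Big)=T^{-c^2/(2B_*)-o(1)}.\tag{22}$$

Each grade is conclusive with conditional probability at most $ap<1$. Hence, with high probability, $\log R_l\ge c_1l$ for a constant $c_1>0$.

**The remaining reviews.** For $l<j\le k$, no grade is conclusive, so $\bar n_j=b\,\bar n_{j-1}$. By Eq. 20, the increments of $\log R_j$ are bounded and have nonnegative conditional means. By Azuma's inequality and a union bound, with high probability,

$$\min_{l\le j\le k}\log R_j\ge c_1l-k^{2/3},\qquad \log Y_k\le k(B-\Gamma)+k^{2/3}.$$

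Since $h'=O(\sqrt k)$, Eq. 21 gives $x_j\ge k$ for $l<j\le k$ when $T$ is large. Thus $W_k\ge(1-e^{-k})^kW_l\ge W_l/2$.

**Conclusion.** Lemma 6 and Eq. 22 give

$$\mathbb P(F_{l,k})\ge T^{-1+\Gamma/B-c^2/(2B_*)-o(1)}.$$

In Lemma 5, both $M$ and $a^{2l}T$ equal $T^{1-o(1)}$. Hence

$$T^{o(1)}=e^h\ge\mathbb E[L_T]\ge T^{\Gamma/B-c^2/(2B_*)-o(1)},$$

which forces $c^2\ge2\Gamma B_*/B$.

### D.2 Upper bound

Our schedules stop after at most $k=\lceil\log^3T\rceil$ reviews. The loss between the last review and time $T$ is at most $T/2$. It is at most $\omega/2$ if the final forgetting rate is at most $T^{-2}$. This part of the loss therefore has expectation $O(1)$, provided that

$$\mathbb P(\text{the final forgetting rate exceeds }T^{-2})=O(1/T).\tag{23}$$

**Informative tests.** Let $P_0\ne P_1$ and fix $\theta\in(0,1)$. Then $s_\theta=-\zeta(\theta)/B$ lies in $(0,1)$. Fix $s\in(0,s_\theta)$, so that $b^s\Lambda(\theta)<1$, and fix $g\in(a,g_*)$. Use the potential of Eq. 10 with

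$$w_0=n_0e^h,\qquad h^2=\frac{2(1-s)\log(b/g)}\theta\,\log T,\qquad \Psi_j=T^{1-s}\Phi_j.$$

This choice makes $\Psi_0=n_0^s$.

Let $\sigma$ be the first $j$ such that $j=k$ or $\Psi_j>e^{-K}T$. For $j<\sigma$, review $j+1$ is dithered at base rate $v_j=1+w_j+\Psi_j$. There are no reviews after the $\sigma$-th.

Since $T^{1-s}x^s\ge\min(x,T)$, we have

$$\mathbb E\big[\min(n_j,T)\,\mathbf 1\{n_j>w_j\}\mid\mathcal G_j\big]\le\Psi_j.$$

Split Eq. 11 according to whether $n_j\le\max(w_j,T)$. For $j<\sigma$, this gives

$$\bar f\le\omega e^{-K}\,\frac{w_j+\Psi_j}{v_j}+\frac{\Psi_j}T\le(\omega+1)e^{-K}.$$

Moreover, $\mathbb E[w_{j+1}\mid\mathcal G_j]\le\big(ap+g(1-p)+g\bar f\big)w_j$, and $ap+g(1-p)<1$. By Lemma 4, we can therefore fix $K$ and $\lambda<1$, independently of $T$, so that

$$\lambda^{-(j\wedge\sigma)}\Psi_{j\wedge\sigma}\qquad\text{and}\qquad w_{j\wedge\sigma}$$

are both supermartingales.

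A gap at constant intensity $u$ has expected loss at most $qu/2+1/(2u)$. This is $O(v_j)$, because $v_j\ge1$. So the first $\sigma$ gaps have total expected loss $O(ke^h)$.

To check Eq. 23, we apply Markov's inequality three times:

$$\mathbb P(\sigma<k)\le\frac{e^K\Psi_0}T,\qquad \mathbb P(w_\sigma>T^2)\le\frac{w_0}{T^2},$$

$$\mathbb P\big(\sigma=k,\ w_k\le T^2,\ n_k>T^{-2}\big)\le\frac{\lambda^k\Phi_0}{T^{-2s}\chi(T^{-4})}\le\lambda^ke^{O(\log^2T)}.$$

All three bounds are $O(1/T)$. Hence $J(T)=O(e^h\log^3T)$.

As $s\uparrow s_\theta$ and $g\uparrow g_*$,

$$\frac{h^2}{\log T}\to\frac{2B_*}B\cdot\frac{\log(b\Lambda(\theta))}\theta.$$

By continuity, the infimum over $\theta\in(0,1)$ is $2\Gamma B_*/B$, as required.

**Uninformative tests.** If $P_0=P_1$, then $\Gamma=B_*=B$. Put $h=\sqrt{2B\log T}$ and $w=n_0e^h$. Make $k$ reviews at the constant intensity $\omega kw$. These gaps have total expected loss $O(k^2e^h)$.

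Given $n_j$, the next review is a lapse with probability at most $n_j/(kw)$. Take $\chi$ as in Eq. 10 with $\theta=g=1$. As long as $n_j<w$, Eqs. 15 and 2 give

$$\mathbb E[\chi(n_{j+1}/w)\mid n_j]\le(1+1/k)\,\chi(n_j/w),\qquad \mathbb E[n_{j+1}\mid n_j]\le(a+b/k)\,n_j.$$

By the first inequality and optional stopping, the forgetting rate reaches $w$ within $k$ reviews with probability at most $e\,\chi(e^{-h})=e/T$. By the second, the probability that it stays below $w$ and ends above $T^{-2}$ is at most $T^2n_0(a+b/k)^k=O(1/T)$. Thus Eq. 23 holds, and again $J(T)=O(k^2e^h)$ has the required growth rate. ∎
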